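\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\PP{{\bf P}}
\def\Pv{{\bf P}[\vee_p]}
\def\Pw{{\bf P}[\bot_w]}
\def\Pos{\mathrm{Pos}}
\def\Cl{\mathrm{Cl}}
\def\KK{\mathcal{K}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}

\def\proof{\par\smallskip\noindent{\bf Proof. }}
\def\com{\par\medskip\noindent{\bf Comment. }}
\def\fin{\hfill\rule{1ex}{1ex}\par\medskip}

\title{Eliminating group keys from primal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In V.~N.~Krupski's reading of primal infon logic, disjunction builds
group keys and $\bot$ can serve as a universal key. We study the cost
of removing them, that is, of translating infons one by one into the
$\{\top,\wedge,\to\}$-fragment $\PP$ so that derivability is preserved
and reflected. For group keys the cost is doubly exponential. Over a
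finite nonempty set of atoms, every translation expands some infon of
length at most $n$ to length $\Omega(c/\log c)$, where
$c=2^{2^{\Theta(n)}}$ is the number of states of knowledge that such
infons distinguish. Length $O(c\log c)$ is attained, by a construction
that translates any countable finitary consequence relation into
$\PP$. If disjunction occurs only inside keys, quadratic length
suffices. The universal key can be removed with linear growth, but
exponential growth is necessary if implication is translated by a
fixed template.
\end{abstract}

\section{Introduction}

Primal infon logic (\cite{GN}, \cite{BG}, \cite{CG}, \cite{GB})
describes what a principal can extract from the messages, or
{\em infons}, in her possession. Its basic system $\PP$ has the axiom
$\top$ and the rules
$$
\frac{\varphi_1\quad\varphi_2}{\varphi_1\wedge\varphi_2}\qquad
\frac{\varphi_1\wedge\varphi_2}{\varphi_i}\qquad
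\frac{\psi}{\varphi\to\psi}\qquad
\frac{\varphi\quad\varphi\to\psi}{\psi}\;.
$$
Krupski \cite{Kru} reads $\varphi\to\psi$ as the message $\psi$
encrypted under the key $\varphi$. The system $\Pw$ then extends $\PP$
by a {\em universal key} $\bot$, and the system $\Pv$ extends $\PP$ by
{\em group keys} $\varphi_1\vee\varphi_2$. Their additional rules are,
respectively,
$$
\frac{\bot\quad\varphi\to\psi}{\psi}\;(\bot E_w)
\qquad\mbox{and}\qquad
\frac{\varphi_i}{\varphi_1\vee\varphi_2}\quad(i=1,2).
$$
All connectives in this paper are primal, so we omit the subscript
$p$ in formulas.

The three systems are decidable in linear time, and \cite{Kru} gives a
linear translation of $\Pw$ into $\Pv$. That paper ends with the remark
that one can go on to $\PP$ by replacing
$(\varphi_1\vee\varphi_2)\to\psi$ with
$(\varphi_1\to\psi)\wedge(\varphi_2\to\psi)$, at the price of
exponential growth. We ask how far such emulations can be improved.

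An infon is composed by one principal and used by another, whose
context the sender does not know. An emulation should therefore treat
each infon separately. By a {\em translation} of a logic {\bf L} into
$\PP$ we mean any map $t$ on infons such that, for all $\Gamma$ and
$\varphi$,
\begin{equation}\label{TR}
\Gamma\vdash\varphi\mbox{ in {\bf L}}\quad\mbox{iff}\quad
t(\Gamma)\vdash t(\varphi)\mbox{ in }\PP .
\end{equation}
These are the conservative translations of \cite{FD}, and the reduction
theorem of \cite{Kru} has the same form. The map may introduce new
atoms. It need not be computable or respect the structure of infons.

\medskip\noindent{\bf Example.}
Alice has a key $p$ and Bob has a key $q$. In $\Pv$ each of them can
produce $p\vee q$, and an outsider cannot. To imitate this in $\PP$,
give both of them a third key $r$: represent $p$ by $p\wedge r$, $q$ by
$q\wedge r$, and $p\vee q$ by $r$.

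With $k$ principals this method issues $2^k-1$ keys, one for each
nonempty group. One might hope to assemble group keys from a small
stock of pieces by pairing and nested encryption. We shall see that
$2^k-1$ different subformulas have to be issued in any case. Moreover,
a personal key need not be an atom. Even over one atom there are
exponentially many independent infons of length at most $n$, and a
translation must provide for every group of them. \fin

Section \ref{PRE} recalls the facts about derivations that we use. In
Section \ref{LOW} we prove that every translation of $\Pv$ into $\PP$
has at least doubly exponential growth. This remains true if
hypotheses and conclusions are translated by different maps and equal
subformulas are stored only once. If the whole context may be
translated at once, but independently of the conclusion, we still
obtain a lower bound exponential in the number of atoms.

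Section \ref{UP} gives a translation that meets the doubly exponential
bound, over any finite nonempty set of atoms, up to a factor
polylogarithmic in that bound (Theorem \ref{MAIN}). The construction
applies to every countable finitary consequence relation, so $\PP$ is
{\em universal} in the sense of Je\v{r}\'abek \cite{Jer}. He proved
universality of classical logic, with a doubly exponential upper bound,
and of a wide class of substructural logics. The logics of that class
prove $\varphi\to\varphi$, so $\PP$ is not among them.

In Section \ref{KEYS} we show that quadratic length suffices when
disjunction occurs only inside keys. Thus the explosion is caused by
group keys that are themselves passed as messages. Section \ref{BACK}
deals with the final remark of \cite{Kru}. There is a linear
translation of $\Pw$ into $\PP$, while the optimal growth is
$\Theta(2^n)$ among translations that replace implication by a fixed
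template.

We know of no earlier lower bounds for translations between primal
logics. The closest results come from key distribution. One key per
subset of users is the basic scheme of Fiat and Naor \cite{FN}, and
Blundo and Cresti \cite{BC} give entropy lower bounds for
unconditionally secure schemes of this kind. Micciancio and Panjwani
\cite{MP} bound the communication needed to update a group key in a
symbolic model with nested encryption.

\section{Derivations and valuations}\label{PRE}

Infons of a source logic are built from a nonempty, at most countable
set $At$ of atoms. The target logic $\PP$ has these atoms and
countably many others, and treats $\bot$ as an ordinary atom. The
{\em length} $|\varphi|$ is the number of occurrences of atoms and
constants in $\varphi$. Thus $\varphi$ has at most $2|\varphi|-1$
subformulas. An empty conjunction is $\top$.

\begin{defin}\rm
The {\em components} of $\varphi\wedge\psi$ and of $\varphi\vee\psi$
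are $\varphi$ and $\psi$. The only component of $\varphi\to\psi$ is
$\psi$. The set $\Pos(\varphi)$ of {\em positive subformulas} is the
least set that contains $\varphi$ and is closed under taking
components. Put $\Pos(\Gamma)=\bigcup_{\varphi\in\Gamma}\Pos(\varphi)$.
\end{defin}

Note that $\Pos$ never looks inside a key. The {\em major premise} of
an elimination rule is the conjunction or implication being
eliminated. The next lemma is a form of the known locality property of
primal logic (\cite{GN}, \cite{CG}).

\begin{lem}\label{LOC}
The following hold in $\PP$ and in $\Pv$.
\begin{enumerate}
\item[\rm(a)] Let $U\supseteq\Gamma\cup\{\top\}$ be closed under the
introduction rules and under eliminations with major premise in
$\Pos(\Gamma)$. Then $U$ contains all infons derivable from $\Gamma$.
\item[\rm(b)] If $\Gamma\vdash\varphi$ and
$\varphi\notin\Pos(\Gamma)\cup\{\top\}$, then $\varphi$ follows by an
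introduction rule from infons derivable from $\Gamma$.
\item[\rm(c)] Suppose that $\Gamma\vdash\varphi$, no member of
$\Pos(\varphi)$ is a disjunction, and
$\rho\in\Pos(\varphi)\setminus\Pos(\Gamma)$. Then $\rho$ is not an
atom, and $\rho$ and all its components are derivable from $\Gamma$.
\end{enumerate}
\end{lem}

\proof Let $U_0$ be the least set as in (a). The permitted eliminations
have conclusions in $\Pos(\Gamma)$. So each member of $U_0$ outside
$\Pos(\Gamma)\cup\{\top\}$ is introduced from premises in $U_0$.
Eliminating such a member returns one of these premises. Hence $U_0$ is
closed under all rules and is exactly the set of infons derivable from
$\Gamma$. This proves (a) and (b).

For (c), take a chain $\varphi=\rho_0,\ldots,\rho_m=\rho$ in which
each infon is a component of the previous one. No $\rho_i$ is in
$\Pos(\Gamma)$, since $\rho$ is not. The introduction rules for
$\wedge$ and $\to$ have all components as premises. Apply (b) to
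$\rho_0,\ldots,\rho_m$ in turn. \fin

A {\em valuation} (a quasi-boolean model of \cite{BG}) assigns truth
values to all infons of $\PP$. It obeys the classical truth tables,
except that $\varphi\to\psi$ may have either value when $\varphi$ and
$\psi$ are both false. The rules of $\PP$ clearly preserve truth.

We shall use the following construction. Let $D$ be a set of infons of
$\PP$ closed under subformulas. Let $T$ contain $\top$ and be closed
under all instances of the rules of $\PP$ that lie within $D$. Declare
a member of $D$ true iff it belongs to $T$. Outside $D$, make atoms
false and use the classical tables. This is a valuation, which we call
{\em the valuation induced by $T$ on $D$}.

\section{Lower bounds for primal disjunction}\label{LOW}

\subsection*{Translation of single infons}

\begin{defin}\rm
Let $F$ be a finite set of infons of some logic. A {\em state on $F$}
is a set $X\subseteq F$ that contains every member of $F$ derivable
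from $X$. The number of states on $F$ is denoted by $c(F)$.
\end{defin}

Equivalently, the states are the sets
$\{\varphi\in F\mid\Gamma\vdash\varphi\}$. The lower bound comes from a
contrast between two lemmas. In $\PP$, principals who share a secret
also share one that is already written in one of their contexts. In
$\Pv$, they can always make a new one.

\begin{lem}\label{COMMON}
Suppose that some infon is derivable in $\PP$ from each of
$\Gamma_1,\ldots,\Gamma_m$, $m\ge1$, but not from $\Delta$. Then some
member of $\Pos(\Gamma_1\cup\ldots\cup\Gamma_m)$ has the same property.
\end{lem}

\proof Let $\sigma$ be a shortest infon with this property. Then
$\sigma\ne\top$. Suppose that $\sigma$ is in no $\Pos(\Gamma_i)$. By
Lemma \ref{LOC}(c), it is compound and its components are derivable
from every $\Gamma_i$. By minimality they are derivable from $\Delta$.
Then $\Delta\vdash\sigma$, a contradiction. \fin

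\begin{lem}\label{GROUP}
Let $X\ne F$ be a state on $F$ in $\Pv$. There is an infon $\gamma$
that is derivable from each single member of $F\setminus X$, but not
from $X$.
\end{lem}

\proof Let $F\setminus X=\{\varphi_1,\ldots,\varphi_m\}$ and let
$\kappa$ be longer than all members of $F$. Put
$$
\gamma_1=\kappa\to\varphi_1,\qquad
\gamma_i=\gamma_{i-1}\vee\varphi_i\quad(1<i\le m),\qquad
\gamma=\gamma_m.
$$
Each $\varphi_i$ derives $\gamma$. The infons $\gamma_i$ are too long
to be in $\Pos(X)$. So if $X\vdash\gamma$, repeated use of Lemma
\ref{LOC}(b) gives $X\vdash\varphi_i$ for some $i$. This is impossible
because $X$ is a state. \fin

We state the bound for a wider notion of emulation than (\ref{TR}). It
allows a public context $B$ and a separate map for conclusions, whose
values may be arbitrarily long.

\begin{theo}\label{LOWER}
Let $B$ be a context of $\PP$, and let $h,g$ be maps such that, for all
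finite $\Gamma$ and all $\varphi$,
$$
\Gamma\vdash\varphi\mbox{ in }\Pv\quad\mbox{iff}\quad
B\cup h(\Gamma)\vdash g(\varphi)\mbox{ in }\PP .
$$
Then $|\Pos(B\cup h(F))|\ge c(F)-1$ for every finite set $F$ of infons
of $\Pv$.
\end{theo}

\proof Let $X\ne F$ be a state and take $\gamma$ from Lemma
\ref{GROUP}. The infon $g(\gamma)$ is derivable from
$B\cup\{h(\varphi)\}$ for each $\varphi\in F\setminus X$, but not from
$B\cup h(X)$. Lemma \ref{COMMON} gives an infon
$\sigma_X\in\Pos(B\cup h(F))$ with the same property. Therefore
$$
X=\{\varphi\in F\mid B\cup\{h(\varphi)\}\not\vdash\sigma_X\},
$$
and the map $X\mapsto\sigma_X$ is injective. \fin

A set of $k$ atoms has $2^k$ states, which gives the bound announced in
the Example. In particular, if $At$ is infinite, no function of
$|\varphi|$ bounds $|t(\varphi)|$.

Now let $At$ have $d$ elements, $1\le d<\infty$. Let $N(n)$ be the
number of infons of $\Pv$ of length at most $n$, and let $c(n)$ be the
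number of states on the set of these infons. Constants in asymptotic
notation may depend on $d$.

\begin{lem}\label{COUNT}
$\log c(n)=\Theta(N(n))=\Theta\bigl((12(d+1))^n\,n^{-3/2}\bigr)$.
\end{lem}

\proof There are $\frac1n\binom{2n-2}{n-1}3^{n-1}(d+1)^n$ infons of
length $n$. This gives the estimate for $N(n)$ and shows that
$N(n-2)=\Theta(N(n))$. Clearly $c(n)\le2^{N(n)}$.

Fix $p\in At$ and let $J=\{(\varphi\wedge p)\to p\mid|\varphi|\le n-2\}$.
Let $X\subseteq J$. Classically, $X$ is true when $p$ is false, so
$X\not\vdash p$. By Lemma \ref{LOC}(b), a member of $J$ derivable from
$X$ lies in $\Pos(X)\subseteq X\cup\{p\}$, hence in $X$. So different
subsets of $J$ generate different states, and $c(n)\ge2^{N(n-2)}$. \fin

\begin{theo}\label{DOUBLE}
Let $At$ be finite and nonempty. For every translation $t$ of $\Pv$
into $\PP$ and every $n\ge1$,
$$
\max_{|\varphi|\le n}|t(\varphi)|\ \ge\ \frac{c(n)}{2N(n)}\,.
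$$
The right-hand side grows as $2^{2^{\Theta(n)}}$.
\end{theo}

\proof Theorem \ref{LOWER} with $B=\emptyset$ and $h=g=t$ gives
$\sum_{|\varphi|\le n}(2|t(\varphi)|-1)\ge c(n)-1$. The sum has
$N(n)\ge1$ terms. The rate of growth follows from Lemma \ref{COUNT}.
\fin

Theorem \ref{LOWER} counts different subformulas, so the growth stays
doubly exponential when infons are stored as directed acyclic graphs.

\subsection*{Translation of whole contexts}

A reduction that sees both $\Gamma$ and $\varphi$ can simply decide
$\Gamma\vdash\varphi$ in linear time. An intermediate possibility is to
translate $\Gamma$ as a whole, and $\varphi$ separately. This too
requires exponential length.

Let $p_1,\ldots,p_k$ be distinct atoms, and let $C,D$ range over
subsets of $\{1,\ldots,k\}$ with $C\ne\emptyset$. In $\Pv$ we have
$\{p_i\mid i\in D\}\vdash\bigvee_{i\in C}p_i$ iff $C\cap D\ne\emptyset$.
These sequents have length at most $2k$, and their images must satisfy
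the hypothesis of the next theorem. The last step of its proof is the
comparison of area and perimeter used in lower bounds for
communication with an equality oracle (\cite{CLV}, \cite{PSS}).

\begin{theo}\label{WHOLE}
Let finite contexts $H_D$ and infons $g_C$ of $\PP$ satisfy
$H_D\vdash g_C$ iff $C\cap D\ne\emptyset$. Then one of the sets
$\Pos(H_D)$, $\Pos(g_C)$ has $\Omega\bigl((9/8)^{k/4}\bigr)$ elements.
\end{theo}

\proof Replace each $g_C$ by $u\to g_C$, where $u$ is a new atom. By
Lemma \ref{LOC}(b) the hypothesis is preserved, and now
$g_C\notin\Pos(H_D)$ for all $C,D$. The replacement adds one element to
$\Pos(g_C)$. Let $s$ be the largest size of the resulting sets
$\Pos(H_D)$, $\Pos(g_C)$.

There are $3^k-2^k$ disjoint pairs $(C,D)$. For each of them, let
$\rho(C,D)$ be a shortest member of $\Pos(g_C)$ that is neither
derivable from $H_D$ nor in $\Pos(H_D)$. It exists because $g_C$ is
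such a member. Either $\rho(C,D)$ is an atom, or it has a component
$\sigma$ with $H_D\not\vdash\sigma$. In the second case
$\sigma\in\Pos(H_D)$ by minimality.

Put each member of $\bigcup_C\Pos(g_C)$ into a set $R$ independently
with probability $1/(2s)$. Call a disjoint pair {\em good} if
$\rho(C,D)\in R$ and $R\cap\Pos(H_D)=\emptyset$. These two events are
independent, and the second has probability at least $1/2$. So we can
fix $R$ with at least $(3^k-2^k)/(4s)$ good pairs. Define, for every
infon $\sigma$,
\begin{align*}
A_*&=\{C\mid R\cap\Pos(g_C)\mbox{ contains an atom}\},\\
B_*&=\{D\mid R\cap\Pos(H_D)=\emptyset\},\\
A_\sigma&=\{C\mid\sigma\mbox{ is a component of a member of }
R\cap\Pos(g_C)\},\\
B_\sigma&=\{D\in B_*\mid\sigma\in\Pos(H_D),\ H_D\not\vdash\sigma\}.
\end{align*}
Every good pair lies in $A_*\times B_*$ or in some
$A_\sigma\times B_\sigma$.

Let $A\times B$ be one of these rectangles. By Lemma \ref{LOC}(c),
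$H_D\not\vdash g_C$ for all $(C,D)\in A\times B$. So $\bigcup A$ and
$\bigcup B$ are disjoint, and $|A||B|\le2^k$. Hence
$$
|A||B|\le2^{k/2}\sqrt{|A||B|}\le2^{k/2}\,\frac{|A|+|B|}{2}\,.
$$
Each $C$ belongs to at most $s+1$ of the sets $A_*,A_\sigma$, and each
$D$ to at most $s+1$ of the sets $B_*,B_\sigma$. Summing over the
rectangles, we get
$$
\frac{3^k-2^k}{4s}\le2^{k/2}(s+1)2^k .
$$
Since $3/2^{3/2}=(9/8)^{1/2}$, the claim follows. \fin

\section{A matching translation}\label{UP}

In this section {\bf L} is any {\em finitary consequence relation} on a
countable set of formulas. That is, $\vdash$ is reflexive, monotone and
transitive, and a consequence of $\Gamma$ is always a consequence of a
finite part of $\Gamma$. Let
$\emptyset=F_0\subseteq F_1\subseteq\ldots$ be finite sets whose union
is the set of all formulas.

The construction rests on a way to share a secret in $\PP$. Given an
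infon $a$, a number $m\ge1$ and atoms $x_1,\ldots,x_{m-1}$, put
$$
b_0=\top,\qquad b_i=x_i\to a\quad(0<i<m),\qquad b_m=a .
$$
The {\em shares} of $a$ are the $m$ infons
\begin{equation}\label{SHARES}
b_0\to b_1,\quad b_1\to b_2,\quad\ldots,\quad b_{m-1}\to b_m .
\end{equation}
Each share is derivable from $a$ and has length at most $2|a|+2$. All
shares together derive $a$.

\begin{theo}\label{UNIV}
There is a translation $t$ of {\bf L} into $\PP$ such that
$|t(\varphi)|\le3\cdot2^n\,c(F_n)$ for all $n$ and all $\varphi\in F_n$.
\end{theo}

\proof If $X$ is a state on $F_{n+1}$, then $Y=X\cap F_n$ is a state on
$F_n$, and we call $X$ a {\em child} of $Y$. Every state $Y$ on $F_n$
has a child, namely $\{\varphi\in F_{n+1}\mid Y\vdash\varphi\}$. Fix an
order on the children of each state.

Take distinct atoms $z$ and $x_{n,i}$. We assign an infon $a_n(X)$ to
each state $X$ on $F_n$. Its intended meaning is that $X$ is not the
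actual state. Put $a_0(\emptyset)=z$. If $X_1,\ldots,X_m$ are the
children of a state $Y$ on $F_n$, let
$a_{n+1}(X_1),\ldots,a_{n+1}(X_m)$ be the shares (\ref{SHARES}) of
$a_n(Y)$, formed with the atoms $x_{n,1},\ldots,x_{n,m-1}$. By
induction, $|a_n(X)|\le3\cdot2^n-2$.

For $\varphi\in F_n$ put
$$
E_n(\varphi)=\{a_n(X)\mid X\mbox{ is a state on }F_n,\
\varphi\notin X\}.
$$
Let $t(\varphi)$ be the conjunction of $E_n(\varphi)$ for the least $n$
with $\varphi\in F_n$. The length bound follows because $c(F_n)$ is
nondecreasing. If $\varphi\in F_n$, then $E_{n+1}(\varphi)$ consists of
all shares of the members of $E_n(\varphi)$. So $t(\varphi)$ and
$E_n(\varphi)$ are derivable from each other for every $n$ with
$\varphi\in F_n$.

Suppose that $\Gamma\vdash\varphi$. We may assume that $\Gamma$ is
finite and choose $n$ with $\Gamma\cup\{\varphi\}\subseteq F_n$. A state
on $F_n$ that omits $\varphi$ omits some $\psi\in\Gamma$. Thus
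$E_n(\varphi)\subseteq\bigcup_{\psi\in\Gamma}E_n(\psi)$, and
$t(\Gamma)\vdash t(\varphi)$.

Suppose that $\Gamma\not\vdash\varphi$. Put
$T_n=\{\psi\in F_n\mid\Gamma\vdash\psi\}$. Define a classical valuation
as follows. The atom $z$ is false. If $T_{n+1}$ is the $j$-th child of
$T_n$, then $x_{n,i}$ is true iff $i\ge j$. We claim that $a_n(X)$ is
false iff $X=T_n$. This holds for $n=0$. If $a_n(Y)$ is true, so are
all its shares. For the false infon $a=a_n(T_n)$, the infon $b_i$ is
true exactly when $i<j$, so only the $j$-th share is false. This proves
the claim.

It follows that $t(\psi)$ is true iff $\Gamma\vdash\psi$. So
$t(\Gamma)$ is true and $t(\varphi)$ is false, and
$t(\Gamma)\not\vdash t(\varphi)$. \fin

\begin{theo}\label{MAIN}
Let $At$ be finite and nonempty. Every translation $t$ of $\Pv$ into
$\PP$ satisfies
$$
\max_{|\varphi|\le n}|t(\varphi)|=\Omega\bigl(c(n)/\log c(n)\bigr),
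$$
and some computable translation satisfies
$$
\max_{|\varphi|\le n}|t(\varphi)|=O\bigl(c(n)\log c(n)\bigr).
$$
\end{theo}

\proof The first bound follows from Theorem \ref{DOUBLE} and Lemma
\ref{COUNT}. For the second, apply Theorem \ref{UNIV} with $F_n$ the
set of infons of length at most $n$, and note that
$2^n=O(\log c(n))$. The states on $F_n$ can be listed because $\Pv$ is
decidable. \fin

\com Over a single atom the optimal growth is
$2^{\Theta(24^n/n^{3/2})}$. The upper bound does not depend much on
counting new atoms as single symbols. Writing their indices in binary
costs one more factor $O(\log c(n))$.

\section{Disjunction inside keys}\label{KEYS}

Let $\KK$ be the set of infons $\varphi$ of $\Pv$ such that no member
of $\Pos(\varphi)$ is a disjunction. In such infons every disjunction
lies inside a key, and the keys themselves are arbitrary. The set $\KK$
is closed under taking components.

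We translate $\KK$ by evaluating each key with Horn clauses, in the
manner of Tseitin \cite{Ts}. The usual auxiliary atoms do not suffice,
since a principal who has $t(\theta)$ must be able to derive all the
clauses in $t(\kappa\to\theta)$. For this reason every auxiliary infon
will be an encryption of the message being protected.

Take new atoms $l_\delta$ and $w_\delta$ for each infon $\delta$ of
$\Pv$. Define an injective map $\varphi\mapsto\varphi^\circ$ on $\KK$.
It fixes the atoms and $\top$, and
$$
(\varphi\wedge\psi)^\circ=\varphi^\circ\wedge\psi^\circ,\qquad
(\kappa\to\theta)^\circ=l_\kappa\to\theta^\circ .
$$
For $\theta\in\KK$ write $[\delta,\theta]$ for
$w_\delta\to\theta^\circ$. For an implication $\chi=\kappa\to\theta$ in
$\KK$, let $\Cl(\chi)$ consist of the following infons:
\begin{enumerate}
\item $\delta^\circ\to[\delta,\theta]$, for each
$\delta\in\Pos(\kappa)\cap\KK$;
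\item $\bigl(\bigwedge_i[\delta_i,\theta]\bigr)\to[\delta,\theta]$, for
each instance of an introduction rule with conclusion
$\delta\in\Pos(\kappa)$ and one or two premises $\delta_i$;
\item $(\chi^\circ\wedge[\kappa,\theta])\to\theta^\circ$.
\end{enumerate}
For $\varphi\in\KK$, let $t(\varphi)$ be the conjunction of
$\varphi^\circ$ and of all members of the sets $\Cl(\chi)$, where $\chi$
ranges over the implications in $\Pos(\varphi)$.

\begin{theo}\label{QUAD}
Let $\Gamma\cup\{\varphi\}\subseteq\KK$. Then $\Gamma\vdash\varphi$ in
$\Pv$ iff $t(\Gamma)\vdash t(\varphi)$ in $\PP$. Moreover,
$|t(\varphi)|=O(|\varphi|^2)$.
\end{theo}

\proof For $\kappa\to\theta$ in $\Pos(\varphi)$, the set
$\Cl(\kappa\to\theta)$ has $O(|\kappa|)$ members, each of length
$O(|\varphi|)$. The keys of different positive implications occupy
disjoint parts of $\varphi$. This gives the length bound.

Part ``only if''. Let
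$V=\{\delta\in\KK\mid t(\Gamma)\vdash\delta^\circ\}$ and let $U$ be the
closure of $V$ under the introduction rules of $\Pv$. An introduction
with conclusion in $\KK$ has its premises in $\KK$, and the map
$\circ$ takes it to an introduction of $\PP$. Hence $U\cap\KK=V$. Also
$\Gamma\cup\{\top\}\subseteq V$.

We check that $U$ is closed under eliminations with major premise
$\chi\in\Pos(\Gamma)$. Such a premise, if it is in $U$, is in $V$. The
case of conjunction is then clear. Let $\chi=\kappa\to\theta$ and
$\kappa\in U$. All of $\Cl(\chi)$ is derivable from $t(\Gamma)$. We show
by induction on length that $t(\Gamma)\vdash[\delta,\theta]$ for all
$\delta\in\Pos(\kappa)\cap U$. If $\delta\in V$, use clause~1. Otherwise
$\delta$ is introduced from components that lie in $U$, and we use
clause~2. Thus $t(\Gamma)\vdash[\kappa,\theta]$, and clause~3 gives
$\theta\in V$.

By Lemma \ref{LOC}(a), every member of $\KK$ derivable from $\Gamma$ is
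in $V$. In particular, $t(\Gamma)\vdash\varphi^\circ$. It remains to
derive $\Cl(\chi)$ for $\chi=\kappa\to\theta$ in $\Pos(\varphi)$. This
is immediate if $\chi\in\Pos(\Gamma)$. Otherwise $\Gamma\vdash\theta$ by
Lemma \ref{LOC}(c), so $t(\Gamma)\vdash\theta^\circ$. Every member of
$\Cl(\chi)$ follows from $\theta^\circ$ by introducing implications.

Part ``if''. Let $T$ be the set of infons derivable from $\Gamma$ in
$\Pv$. Make a member of $At$ true iff it is in $T$, and make the other
atoms false. For $\theta\in\KK$ declare
$$
\begin{array}{ll}
l_\kappa\to\theta^\circ&\mbox{true iff }(\kappa\to\theta)\in T,\\[2pt]
w_\delta\to\theta^\circ&\mbox{true iff }\delta\in T\mbox{ or }\theta\in T.
\end{array}
$$
Evaluate all other infons by the classical tables. By induction,
$\theta^\circ$ is true iff $\theta\in T$. The displayed implications
have false antecedents and are true whenever $\theta^\circ$ is, so we
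have a valuation.

Members of $\Cl(\chi)$ are evaluated classically, because their
antecedents are not new atoms. Clause~1 is true by definition. Clause~2
is true when $\theta\in T$, and otherwise because $T$ is closed under
introductions. Clause~3 is true because $\chi,\kappa\in T$ implies
$\theta\in T$. So $t(\Gamma)$ is true. If $t(\Gamma)\vdash t(\varphi)$,
then $\varphi^\circ$ is true and $\varphi\in T$. \fin

\section{Backdoor emulation without disjunction}\label{BACK}

\subsection*{A linear translation}

Following \cite{Kru}, let $At^+(\varphi)$ and $At^+(\Gamma)$ be the sets
of atoms in $\Pos(\varphi)$ and $\Pos(\Gamma)$. Here we count $\bot$ as
an atom, but not $\top$. The decision algorithm of \cite{Kru} rests on
three facts.
\begin{enumerate}
\item[(i)] If $\Gamma\vdash\varphi$ in $\PP$ or in $\Pw$, then
$At^+(\varphi)\subseteq At^+(\Gamma)$.
\item[(ii)] $At^+(\varphi)\vdash\varphi$ in $\PP$.
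\item[(iii)] If $\Gamma\vdash\bot$ in $\Pw$, then all of $\Pos(\Gamma)$
is derivable from $\Gamma$ in $\Pw$.
\end{enumerate}
Fact (i) holds because no rule creates a positive atom. Facts (ii) and
(iii) are obtained by introductions and by eliminations, respectively.

The same facts yield a translation. Fix a new atom $u$ and put
$\bot'=\bot\wedge(u\to\top)$. In $\PP$ the infons $\bot$ and $\bot'$
derive each other, but $\bot'$ is not in the source language. Define
$$
t(\varphi)=\varphi\wedge\bigwedge_{p\in At^+(\varphi)}(\bot'\to p).
$$

\begin{theo}\label{LIN}
This map is a translation of $\Pw$ into $\PP$, and
$|t(\varphi)|\le5|\varphi|$.
\end{theo}

\proof The length bound is clear. Let $\Gamma\vdash\varphi$ in $\Pw$.
By (i), all conjuncts $\bot'\to p$ of $t(\varphi)$ are derivable from
$t(\Gamma)$. If the derivation of $\varphi$ does not use $(\bot E_w)$,
then $t(\Gamma)\vdash\varphi$ in $\PP$. Otherwise the part before the
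first use of this rule derives $\bot$ in $\PP$. Then $t(\Gamma)$
derives $\bot'$, hence all of $At^+(\Gamma)$, hence $\varphi$ by (i)
and (ii).

Conversely, let $T$ be the set of infons derivable from $\Gamma$ in
$\Pw$. Take the valuation induced by $T$ on the source language. If
$\bot'$ is true, then $\bot\in T$, and all of $At^+(\Gamma)$ is true by
(iii). So $t(\Gamma)$ is true. If $t(\Gamma)\vdash t(\varphi)$, then
$\varphi$ is true, that is, $\varphi\in T$. \fin

By composing with this map, we see that Theorem \ref{DOUBLE} also holds
for translations of $\Pv$ into $\Pw$, with $10N(n)$ in place of $2N(n)$.
So the linear emulation of the universal key by group keys in
\cite{Kru} can be reversed only at doubly exponential cost.

\subsection*{Translation by a template}

Let $I(x,y)$ be an infon of $\PP$ with two distinguished atoms $x,y$
and possibly other atoms. We say that $t$ {\em has template} $I$ if
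$$
t(\varphi\to\psi)=I(t(\varphi),t(\psi))\quad\mbox{for all }\varphi,\psi.
$$
Nothing is assumed about the values of $t$ on other infons.

Fix $p\in At$ and put $e_0=p$, $e_{i+1}=p\to e_i$. By (i), no $e_i$ is
derivable from $\bot$ in $\Pw$. Also $e_j\not\vdash e_i$ in $\Pw$ for
$j>i$. To see this, make all atoms and $\bot$ false, make $e_m$ true
iff $m>i$, and evaluate the other infons classically. This valuation
respects $(\bot E_w)$ because $\bot$ is false. Consequently, for any
translation $t$, the infons $t(e_i)$ are pairwise different.

\begin{lem}\label{TWICE}
If a translation of $\Pw$ into $\PP$ has template $I$, then $y$ occurs
in $I$ at least twice.
\end{lem}

\proof By (i) and (ii), an infon is a theorem of $\PP$ iff it has no
positive atoms. The infons $t(\top)$ and $t(p\to\top)$ are theorems,
while $t(p)$ and $t(\top\to p)$ are not. It follows that
$At^+(I)=\{y\}$.

Suppose that $y$ occurs only once. Then there is a chain
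$y=I_0,I_1,\ldots,I_r=I$ in which each $I_j$ is either $K_j\to I_{j-1}$
or a conjunction of $I_{j-1}$ with some $S_j$. The infons $K_j(x)$ and
$S_j(x)$ do not contain $y$. Since $At^+(S_j)=\emptyset$, every instance
of $S_j$ is a theorem. We prove the same for each key $K=K_j$.

Let either $\chi=\varphi=\top$, or $\chi=\bot$ with $\varphi$ arbitrary.
In both cases $\chi,\,\varphi\to e_i\vdash e_i$ and
$\chi\not\vdash e_i$ for all $i$. Put $\alpha=t(\varphi)$. We claim that
\begin{equation}\label{OPEN}
t(\chi)\vdash K(\alpha).
\end{equation}
Suppose not. Choose $i$ so that $\beta=t(e_i)$ is not a subformula of
$t(\chi)$ or of $K(\alpha)$. Let $D$ be the set of subformulas of
$t(\chi)$, $K(\alpha)$ and $\beta$. Take the valuation induced on $D$ by
the set of consequences of $t(\chi)$. It makes $t(\chi)$ true, and
$K(\alpha)$ and $\beta$ false. The implication $I_j(\alpha,\beta)$ has
$\beta$ as a proper subformula, so it is not in $D$. Its antecedent is
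false, so it is true. It derives $I(\alpha,\beta)$, which is therefore
true as well. This contradicts $t(\chi),I(\alpha,\beta)\vdash\beta$ and
proves (\ref{OPEN}).

For $\chi=\varphi=\top$, (\ref{OPEN}) says that $K(t(\top))$ is a
theorem, so $At^+(K)\subseteq\{x\}$. Now take $\chi=\bot$ and choose
$\varphi=e_m$ so that $\alpha=t(e_m)$ is not a subformula of $t(\bot)$.
If $x\in At^+(K)$, then
$\alpha\in\Pos(K(\alpha))\setminus\Pos(t(\bot))$. By (\ref{OPEN}) and
Lemma \ref{LOC}(c) we get $t(\bot)\vdash t(e_m)$, which is false. Hence
$At^+(K)=\emptyset$.

Thus all instances of all keys $K_j$ are theorems, and
$I(\alpha,\beta)\vdash\beta$ for all $\alpha,\beta$. In particular
$t(e_1)\vdash t(e_0)$, a contradiction. \fin

\begin{theo}\label{TEMPL}
Every translation $t$ of $\Pw$ into $\PP$ that has a template satisfies
$\max_{|\varphi|\le n}|t(\varphi)|\ge2^{n-1}$ for all $n\ge1$. Some
translation with a template satisfies
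$|t(\varphi)|<5\cdot2^{|\varphi|-1}$ for all $\varphi$.
\end{theo}

\proof By Lemma \ref{TWICE}, $|t(e_{i+1})|\ge2|t(e_i)|$. Since
$|e_{n-1}|=n$, the lower bound follows.

For the upper bound, let $t$ fix atoms and constants, commute with
$\wedge$, and have the template
$$
(\bot'\to y)\wedge(x\to y).
$$
Then $|t(\varphi\to\psi)|=|t(\varphi)|+2|t(\psi)|+3$, and induction
gives $|t(\varphi)|\le5\cdot2^{|\varphi|-1}-4$. The image of each rule
of $\Pw$ is derivable in $\PP$, so $t$ preserves derivability.

For the converse, note that no value of $t$ is an implication. It
follows that $t$ is injective and that $\bot'$ is not a value of $t$.
Neither is $u$. Let $T$ be the set of infons derivable from $\Gamma$ in
$\Pw$. Make an atom true iff it is in $T$. Make $t(\varphi)\to t(\psi)$
true iff $(\varphi\to\psi)\in T$. Evaluate the other infons, including
$\bot'$ and $\bot'\to t(\psi)$, classically. By induction, $t(\theta)$
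is true iff $\theta\in T$. In the case $\theta=\varphi\to\psi$ we use
that $\theta\in T$ makes $\bot'\to t(\psi)$ true, by $(\bot E_w)$. Since
$T$ is closed under the rules for implication, our assignment is a
valuation. Thus $t(\Gamma)\vdash t(\theta)$ implies $\theta\in T$. \fin

\com The last translation is the one proposed at the end of
\cite{Kru}, with $\bot'$ in place of $\bot$ in the template. Some such
change is needed. With $\bot$ itself, the image of $p\to q$ derives the
image of $\bot\to q$, although $p\to q\not\vdash\bot\to q$ in $\Pw$.
After this repair its worst-case growth is optimal, within a factor of
$5$, among all translations that have a template.

\end{document}
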